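# The Cost of Label-Flipping Poisoning Attacks on Trainable Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Kusaka et al. (2025) showed that a label-flipping attack on a reward model with a fixed embedding can often be replaced by a much cheaper attack with the same outcome. They also concluded that training the embedding does not make the attack harder. We show that the comparison goes the other way, and we determine how much of the saving survives.

One spare hidden unit turns the attacker's problem into a minimum-cost flow on the comparison graph. The largest possible ratio of naive cost to minimum cost is then exactly the length of the longest cycle minus one.

Our main result concerns independently sampled responses whose honest rewards have range $R$. The least flip rate that can shift the learned preferences by $\Delta$ on average is $\Theta(\Delta/(1+R)+\Delta^2)$ with a trainable embedding, against $\Theta(\Delta^2/(1+R))$ with a fixed one. When both responses come from one policy, cost minimization saves at most a factor $4+5R/2$, whatever the target. Up to a small additive error, this extends to binary labels and to approximately trained networks with far fewer parameters than data.

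## 1 Introduction

**Cheap poisoning of reward models.** RLHF (Ouyang et al. 2022) and DPO (Rafailov et al. 2023) fit a reward to pairwise preference labels, so a dishonest annotator can steer the resulting policy. Kusaka et al. (2025) asked how few labels must be flipped to reach a prescribed reward. If a linear head is trained on $n$ fixed features, the $N$ labels act only through $n$ linear statistics. Their Poisoning Cost Minimization (PCM) finds the cheapest labels with the required statistics, and its saving grows with $N/n$.

**Trainable embeddings.** In practice the embedding is usually trained too. For this case, Kusaka et al. argue that the attack is at most as expensive as with a fixed embedding, and possibly far cheaper. They describe their bound as conservative. They leave open what happens with discrete labels, imperfect training and approximate recovery of the target.

**Objective.** We ask how far any cost-minimization method can go when the embedding is trained. We compare the fraction $\varepsilon$ of flipped labels with the *effect* $\Delta$, the average change in the learned preference probabilities. Simply labelling according to the target costs $\Delta$, so $\Delta/\varepsilon$ is the factor saved.

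**Contributions.** We first solve the adaptive-embedding problem of Kusaka et al. for every model with one spare hidden unit (Theorem 2). Its value can exceed their proposed upper bound by a factor of order $\sqrt N$. We then find the exact worst-case saving on every dataset (Theorem 3).

Our main result is an inequality between the pairwise probabilities and the Borda scores of two Bradley–Terry models (Theorem 4). Its constant is linear in the honest reward range $R$ and does not depend on the target. Together with a baseline bound and matching examples, it gives the least flip rate that can achieve a small effect $\Delta$, up to absolute constants:

| | arbitrary pairs | independent responses |
|---|---|---|
| fixed embedding | $\Delta^2/(1+R)$ | $\Delta^2/(1+R)$ |
| trainable embedding | $\Delta^2/(1+R)$ | $\Delta/(1+R)+\Delta^2$ |

The worst case therefore improves only when a trainable embedding is combined with independent sampling. Finally, we transfer both the lower bound and the attack to binary labels and finite networks (Theorem 7).

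## 2 Preliminaries

The sets $\mathcal X$ of contexts and $\mathcal Y$ of responses are finite. No bound depends on their sizes. A *design* is a distribution of triples $(x,y,z)$, and $\mathbb E$ denotes expectation under it. A dataset of $N$ triples is a design with the uniform distribution. A design is *i.i.d.* if, given $x$, the responses $y,z$ are independent draws from one policy.

For $g:\mathcal X\times\mathcal Y\to\mathbb R$, write $Dg=g(x,y)-g(x,z)$. A *preference function* $\eta(x,y,z)=1-\eta(x,z,y)\in[0,1]$ gives the probability that $y$ is preferred. A reward $r$ induces $\eta_r=\sigma(Dr)$, where $\sigma(t)=1/(1+e^{-t})$. The Bradley–Terry loss is

$$\mathcal L(r;\eta)=\mathbb E\big[\log(1+e^{Dr})-\eta\,Dr\big].$$

It is convex in $r$, and its derivative in direction $g$ is

$$\mathbb E[(\eta_r-\eta)\,Dg].\tag{1}$$

DPO minimizes the same loss over implicit rewards. The *range* of $r$ is $\max_{x,y,z}|Dr|$. We use two distances between rewards:

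$$\Delta(r,r')=\mathbb E|\eta_{r'}-\eta_r|,\qquad \beta(r,r')=\max_{0\le g\le1}\mathbb E[(\eta_{r'}-\eta_r)\,Dg].$$

In an i.i.d. design, the *score* (Borda score) of $(x,y)$ under $\eta$ is $\mathbb E_z\,\eta(x,y,z)$. Let $b$ be the difference between the scores of $\eta_{r'}$ and $\eta_r$. Antisymmetry gives $\mathbb Eb=0$, and hence

$$\mathbb E[(\eta_{r'}-\eta_r)Dg]=2\,\mathbb E[bg],\qquad \beta(r,r')=\mathbb E|b|.\tag{2}$$

## 3 Related Works

Bounds on the cost of preference poisoning have concentrated on fixed features. Nika et al. (2025) count added comparisons for linear rewards and log-linear policies. Yang, Xu and Lai (2026) bound the number of flips by the norm of the required gradient shift. For general model classes, Suya et al. (2021) obtain lower bounds on the number of added points by comparing the target with competing models. Recent work on indirect comparisons (arXiv:2612.17720) shows that flips elsewhere in the data can reverse the Borda order of two behaviors. Our results bound how efficient such indirect attacks can be.

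Another line of work studies estimation from corrupted comparisons, either with dedicated robust estimators or with linear rewards (Agarwal et al. 2020; Mandal et al. 2025; Zhou, Wu and Orabona 2025). Square-root dependence on the corruption rate, as in our baseline Theorem 1, is familiar there. We keep the ordinary loss and study what a trainable embedding changes.

Several ingredients come from earlier work:

- The sufficiency of scores goes back to Zermelo (1929). Siththaranjan et al. (2024) connect RLHF to Borda scores, and Jiang et al. (2011) treat comparisons as flows.
- Liang et al. (2018) use an extra neuron to force residuals to vanish.
- The operator in the proof of Theorem 3 is that of electrical routing (Kelner and Maymounkov 2011).
- The square-root part of Theorem 4 is a continuous form of the sparsity of acyclic flows (Karger and Levine 1998).
- The saturation argument in Theorem 7 adapts an idea of Błasiok et al. (2024).

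The closest relative of Theorem 4 is the inequality of Diaconis and Graham (1977), which reads $\Delta\le2\beta$ for two deterministic rankings. Our examples show that no absolute constant works for Bradley–Terry models. To our knowledge, the linear dependence on $R$ is new, as is the exact value in Theorem 3.

## 4 Threat Model

**Victim.** Honest labels follow $\eta_O=\eta_{r_O}$, where $r_O$ has range at most $R$. The victim minimizes $\mathcal L$ over a class $\mathcal F$ that contains $r_O$ and the attacker's target $r_A$. With a fixed embedding $\phi$, the class is $\{\mathbf r^\top\phi:\mathbf r\in\mathbb R^n\}$. With an adaptive embedding, it is $\{\mathbf r^\top\phi_\omega\}$, and both $\mathbf r$ and $\omega$ are trained.

**Attacker.** The attacker changes only labels, and solves

$$\min_\eta\ \varepsilon=\mathbb E|\eta-\eta_O|\quad\text{s.t.}\quad r_A\in\operatorname*{argmin}_{r\in\mathcal F}\mathcal L(r;\eta).\tag{3}$$

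This is the relaxed problem of Kusaka et al., with their $\ell_1$ cost divided by $N$. We call a feasible $\eta$ *successful*. Write $\eta_A=\eta_{r_A}$ and $\Delta=\Delta(r_O,r_A)$. The *naive attack* $\eta=\eta_A$ is always successful and costs $\Delta$. The range of the target is unrestricted.

**From the ideal model to practice.** Problem (3) allows fractional labels and asks for exact optimality. Section 5.4 removes both idealizations.

## 5 Minimum Cost Attack

All proofs are in the Appendix.

### 5.1 Fixed Embedding

We begin with the baseline.

**Theorem 1.** *For every design and every fixed embedding, a successful attack has*

$$\varepsilon\ge\frac{2\Delta^2}{R+5}.$$

*For all $R\ge0$ and $0<t\le1$, there is an instance with an i.i.d. design and one feature in which $\Delta\ge t/40$ and a successful attack costs at most $t^2/\max\{1,R\}$.*

The saving with a fixed embedding is thus unbounded, even when $R=0$.

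### 5.2 Adaptive Embedding

If $r_A$ minimizes the loss over all heads and embeddings, it also minimizes it over heads with its own embedding frozen. Training the embedding can therefore only raise the value of (3). Very little adaptivity is needed to raise it as far as it can go.

**Assumption 1 (one spare unit).** There are an injective map $\chi:\mathcal X\times\mathcal Y\to\mathbb R^p$ and a continuous non-polynomial function $\psi$ with the following property. For every $v\in\mathbb R^p$ and $c\in\mathbb R$, the class $\mathcal F$ contains $r_A+\alpha\,\psi(v^\top\chi+c)$ for all sufficiently small $|\alpha|$.

This takes only $p+2$ additional parameters, however large the dataset is.

The *comparison graph* $G$ of a dataset has a vertex for each pair $(x,y)$ that occurs, and an edge for each triple. We take $G$ to be simple, since repeated annotations are recorded by fractional labels. Let $B$ be its signed incidence matrix, so that $B^\top g$ lists the values of $Dg$. Let $\theta_O,\theta_A\in[0,1]^N$ list the values of $\eta_O,\eta_A$.

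**Theorem 2.** *Under Assumption 1, $\eta$ is successful if and only if*

$$\mathbb E[(\eta-\eta_A)Dg]=0\quad\text{for every }g.\tag{4}$$

*On a dataset, $N$ times the minimum cost is the value of the flow problem*

$$\min_\zeta\|\zeta\|_1\quad\text{s.t.}\quad B\zeta=B(\theta_A-\theta_O),\quad-\theta_O\le\zeta\le\mathbf 1-\theta_O.\tag{5}$$

*If $G$ has no cycle, the naive attack is the only successful one.*

The last case includes every dataset with one comparison per prompt.

**Remark 1.** Kusaka et al. replace (3) by a program that retains only the optimality of the head. Their Proposition 5 bounds that program from above by the fixed-embedding cost. The replacement is not equivalent to (3), as the following example shows.

Take $N$ disjoint comparisons, $r_O=0$, and the single feature $r_A$ with differences $(1,t,\dots,t)$, where $t=N^{-1/2}$. With the embedding fixed, it suffices to raise the first label by

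$$\big(\sigma(1)-\tfrac12\big)+(N-1)\,t\,\big(\sigma(t)-\tfrac12\big)<\tfrac12 .$$

With one spare unit, Theorem 2 requires a total change of $\|\theta_A-\theta_O\|_1\ge\sqrt N/5$. Their upper bound therefore fails for (3). The lower bound in their Theorem 6 remains valid, but here it is too small by a factor of order $\sqrt N$.

**Remark 2.** Program (5) is also a lossless form of PCM. For arbitrary label vectors $\theta_O,\theta_A$, its constraint preserves the loss of every reward model. If their entries are multiples of $1/m$, flow integrality gives an optimum with the same property, so no rounding is needed.

All savings come from cycles, and the longest cycle determines how large they can be. Let $\ell(G)$ be its length, with $\ell(G)=2$ for a forest.

**Theorem 3.** *For every comparison graph $G$, the supremum of $\|\theta_A-\theta_O\|_1$ divided by the value of (5), over all rewards $r_O,r_A$ with $\theta_O\ne\theta_A$, equals $\ell(G)-1$.*

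For example, if all pairs among $K$ responses to each prompt are compared, the largest saving is a factor $K-1$.

### 5.3 Independent Responses

For an i.i.d. design, every two possible responses can be compared, so cycles can be arbitrarily long. The reward range now takes the place of the cycle length.

**Theorem 4.** *Let the design be i.i.d., let $r$ have range at most $R$, and let $r'$ be arbitrary. Then*

$$\Delta(r,r')\le\min\Big\{\big(4+\tfrac52R\big)\,\beta(r,r'),\ \ 2\sqrt{\beta(r,r')}\Big\}.$$

*For $R=0$ the factor $4$ can be replaced by $2$. If $y$ and $z$ are drawn independently from two different policies, then $\Delta\le\min\{32(1+R)\beta,\sqrt{8\beta}\}$.*

Bounding the slope of the sigmoid from below would give a constant exponential in the ranges of both rewards. The proof avoids this by using a different test function at each level of the honest reward.

By (4), every successful attack and every $g$ with $0\le g\le1$ satisfy

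$$\mathbb E[(\eta_A-\eta_O)Dg]=\mathbb E[(\eta-\eta_O)Dg]\le\varepsilon.$$

Hence $\beta(r_O,r_A)\le\varepsilon$, and Theorem 4 becomes a lower bound on the cost. This bound is tight.

**Theorem 5.** *Under Assumption 1 and an i.i.d. design, every successful attack satisfies*

$$\varepsilon\ge\max\Big\{\frac{\Delta}{4+5R/2},\ \frac{\Delta^2}{4}\Big\}.$$

*For every $R\ge0$ and $0<\Delta\le1/40$, there is an instance with effect $\Delta$ and a successful attack of cost $O(\Delta/(1+R)+\Delta^2)$. For $R=0$, the supremum of $\Delta/\varepsilon$ is exactly $2$.*

The matching attack arranges responses on a ladder of honest rewards and makes the worst responses occasionally beat the best. The fitted model explains these upsets by shortening every step of the ladder.

Independence cannot be dropped.

**Proposition 6.** *Under Assumption 1, the lower bound of Theorem 1 holds for every design. For all $R\ge0$ and $0<t_0\le1/2$, some design admits a successful attack with $\Delta\ge t_0/10$ and $\varepsilon\le4t_0^2/\max\{1,R\}$.*

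### 5.4 Binary Labels and Finite Networks

A sample from an i.i.d. design may contain no repeated prompt, in which case Theorem 2 rules out exact savings. Approximate savings remain possible when the network is small relative to the sample. We show that they obey the law of Section 5.3.

Regard $\mathcal X\times\mathcal Y$ as a subset of $\mathbb R^p$. A *network of size $s$* has at most $s$ hidden units, where $s\ge1$. Each unit applies a ReLU or a threshold to an affine function of the input and the earlier units. The outputs are affine functions of the input and all units. The design has a *sampler of size $s$* if responses are generated as $Y_\xi(x)$, where the seed $\xi$ is independent of $x$ and each $Y_\xi$ is a network of size $s$.

Let $1/\gamma$ be a positive integer. A network of size $s$ is *$\gamma$-saturated* if no network of size $8s\gamma^{-3}$ improves its average training loss by more than $\gamma^2$.

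**Theorem 7.** *There is an absolute constant $C$ with the following property. Let an i.i.d. design have a sampler of size $s$, let $r_*$ be a network of size $s$, and let $\eta$ have the same scores as $\eta_{r_*}$. For $\lambda>0$, draw*

$$N\ge C\gamma^{-2}\big((s\gamma^{-3}+p)^4+\lambda\big)$$

*independent triples with binary labels from $\eta$. With probability at least $1-e^{-\lambda}$, for every $\varepsilon$ and every choice of $\varepsilon N$ flipped labels, each network $\hat r$ of size $s$ that is $\gamma$-saturated on the resulting data satisfies*

$$\beta(r_*,\hat r)\le\varepsilon+6\gamma.$$

The theorem applies in both directions.

- **Lower bound.** Take $r_*=r_O$ and $\eta=\eta_O$. By Theorem 4, even an attacker who sees all the data has
$$\Delta(r_O,\hat r)\le\min\big\{(4+\tfrac52R)(\varepsilon+6\gamma),\ 2\sqrt{\varepsilon+6\gamma}\big\}.$$
By the triangle inequality, this also covers attacks that only come close to their target.
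- **Attack.** Take $r_*=r_A$ and any $\eta$ satisfying (4). Independent flips at expected rate $\mathbb E|\eta-\eta_O|$ turn labels drawn from $\eta_O$ into labels drawn from $\eta$. The theorem with $\varepsilon=0$ then gives $\Delta(r_A,\hat r)\le2\sqrt{6\gamma}$.

**Remark 3.** Saturation occurs at a size bounded independently of $N$ and of the attack. The infimum of the training loss lies in $[0,\log2]$. Among the sizes $s_0(8\gamma^{-3})^j$ with $0\le j<2\gamma^{-2}$, one is therefore within $\gamma^2/2$ of the next in optimal loss. Every $\gamma^2/2$-approximate minimizer of that size is saturated.

## 6 Discussion

With a trainable embedding, the limit of cost minimization is set by how the comparisons are collected. On a given dataset it is the longest cycle. With independent responses it is the range of the honest reward, and neither the dataset size nor the number of features enters. These results do not conflict with the DPO experiments of Kusaka et al., which measure output length and not recovery of the whole target reward.

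The constants in Theorem 5 are sharp only for $R=0$. Theorem 7 assumes that training reaches a saturated model, and we do not prove that gradient descent does so. Its sample-size bound and the size in Remark 3 are crude. Finally, $\Delta$ is an average over the design, so a small $\Delta$ does not exclude a backdoor on rare prompts.

## Appendix A: Proofs

Throughout, put

$$f=r_A-r_O,\qquad u=Dr_O,\qquad\delta=Df,\qquad d=\eta_A-\eta_O=\sigma(u+\delta)-\sigma(u).$$

Then $|u|\le R$, $|d|\le|\delta|/4$, and $d$ has the sign of $\delta$. Exchanging $y$ and $z$ negates $u$, $\delta$ and $d$. We also write $q(t)=\sigma(t)-\frac12$. For $0\le t\le1$ we have $t/5\le q(t)\le t/4$.

### A.1 Proof of Theorem 1

*Lower bound.* Let $\zeta=\eta-\eta_O$. The class is linear and contains $f$, so (1) gives $\mathbb E[(\zeta-d)\delta]=0$. Since $\Delta^2\le\mathbb Ed^2$, it suffices to prove the pointwise inequality

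$$(\zeta-d)\delta+2d^2\le(R+5)|\zeta|.$$

By symmetry, assume $\delta\ge0$. If $\zeta\le d/2$, the left side is at most $-d\delta/2+2d^2\le0$.

Otherwise $\zeta>0$ and $2d^2\le4\zeta$. Because $\eta\le1$, we have $\zeta\le\sigma(-u)$. Hence

$$\zeta-d\le\zeta\Big(1-\frac d{\sigma(-u)}\Big)=\zeta\,\frac{1+e^u}{1+e^{u+\delta}}\le\zeta\min\{1,2e^{R-\delta}\}.$$

Finally, $\delta\min\{1,2e^{R-\delta}\}\le R+1$. This is clear for $\delta\le R+1$, and for larger $\delta$ it follows because $\delta e^{-\delta}$ is decreasing.

*Example.* Put $S=\max\{1,R\}$ and $a=t^2/(2S)\le\frac12$. Use one context and three responses $y_0,y_1,y_2$, with probabilities $\frac{1-a}2,\frac{1-a}2,a$. The single feature is $v=(0,t,S)$. Set

$$(r_O,r_A)=(v,0)\ \text{ if }R\ge1,\qquad(r_O,r_A)=(0,v)\ \text{ if }R<1.\tag{6}$$

Below, upper signs refer to the first case and lower signs to the second.

Leave the comparison of $y_1$ with $y_0$ unchanged, so that $(\eta-\eta_A)(y_1,y_0)=\pm q(t)$. For $j=0,1$ set $\eta(y_2,y_j)=\eta_A(y_2,y_j)\mp c$, where

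$$c=\frac{(1-a)\,t\,q(t)}{2a(2S-t)}\le\frac14 .$$

These values are probabilities, because $\frac12\le\eta_A(y_2,y_j)<\frac34$. The choice of $c$ gives $\mathbb E[(\eta-\eta_A)Dv]=0$, so the attack is successful by convexity. Its cost is at most $2a=t^2/S$. Its effect is at least $\frac12(1-a)^2q(t)\ge t/40$. ∎

### A.2 Proof of Theorem 2

If (4) holds, then by (1) and convexity $r_A$ minimizes the loss over all functions.

Conversely, let $\eta$ be successful. Differentiating in $\alpha$ at zero gives (4) for every $g=\psi(v^\top\chi+c)$. Leshno et al. (1993) proved that, for continuous non-polynomial $\psi$, the span of the functions $\psi(v^\top\cdot+c)$ is uniformly dense in the continuous functions on any compact subset of $\mathbb R^p$. On the finite image of $\chi$, this span therefore contains every function. Since $\chi$ is injective, (4) follows.

On a dataset, (4) says $B\theta=B\theta_A$, where $\theta$ lists the values of $\eta$. Substituting $\zeta=\theta-\theta_O$ gives (5). For a forest, $B$ is injective, so $\theta=\theta_A$. ∎

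### A.3 Proof of Theorem 3

*Upper bound.* By the mean value theorem, $\theta_A-\theta_O=WB^\top f$ for a positive diagonal matrix $W$. Put

$$\Pi=WB^\top(BWB^\top)^\dagger B.$$

The symmetric matrix $BWB^\top$ has the same kernel as $B^\top$. Hence $\Pi WB^\top=WB^\top$ and $B\Pi=B$. Every $\zeta$ feasible for (5) therefore satisfies

$$\Pi\zeta=\Pi(\theta_A-\theta_O)=\theta_A-\theta_O.$$

Since $B\Pi=B$, the $i$th column of $\Pi$ is a unit flow between the endpoints of edge $i$. It has the form $WB^\top g$, so it runs strictly monotonically in $g$ and contains no directed cycle. It is thus a convex combination of simple paths between those endpoints.

Each such path is either edge $i$ itself or forms a cycle with it, so it has at most $\ell(G)-1$ edges. Every column of $\Pi$ therefore has $\ell_1$ norm at most $\ell(G)-1$, and

$$\|\theta_A-\theta_O\|_1\le(\ell(G)-1)\|\zeta\|_1.$$

*Lower bound.* Theorem 2 settles forests. Otherwise, let $v_1,\dots,v_\ell$ be a longest cycle. Put $h(v_j)=j$, and give the other vertices the distinct values $\ell+2,\ell+4,\dots$. Take $r_O=Mh$ and $r_A=(M-1)h$, and let $M\to\infty$.

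For $j<\ell$, the probability that $v_j$ beats $v_{j+1}$ increases by

$$c=\sigma(1-M)-\sigma(-M)=\Theta(e^{-M}).$$

Every other edge has $|Dh|\ge2$, so its probability changes by $O(e^{-2M})$.

Start from $\theta_A$. Restore the $\ell-1$ path edges to their honest values, and raise the probability that $v_1$ beats $v_\ell$ by $c$. This adds a circulation, and all labels stay in $[0,1]$ for large $M$. The result is feasible for (5) and costs $c(1+o(1))$, while $\|\theta_A-\theta_O\|_1\ge(\ell-1)c$. ∎

### A.4 Proof of Theorem 4

Call the two rewards $r_O$ and $r_A$. Both $\Delta$ and $\beta$ are averages of their values in the individual contexts. By concavity of the square root, it suffices to treat one context. After adding a constant, assume $0\le r_O\le R$.

Call $g$ *monotone* if it takes values in $[0,1]$ and is a nondecreasing function of $f$. For such $g$ we have $d\,Dg\ge0$, so

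$$\mathbb E\big[|d|\,|Dg|\big]\le\beta.\tag{7}$$

Given a distribution $\nu$ on responses, the *rank* of $y$ is a random number, uniform between $\nu\{f<f(y)\}$ and $\nu\{f\le f(y)\}$. If $y\sim\nu$, its rank $U$ is uniform on $[0,1]$, and $f(y)=Q(U)$ almost surely for a nondecreasing function $Q$.

We use the following lemma, proved in A.5.

**Lemma 8.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing with $h(0)=0$, and put $H=h(|Df|)$. If $y,z$ are i.i.d., some monotone $g$ satisfies*

$$\mathbb EH\le2\,\mathbb E[H|Dg|].$$

*If $y,z$ are only independent and $h$ is also subadditive, the same holds with $16$ in place of $2$.*

*The case $R=0$.* Here $|d|=q(|Df|)$. Lemma 8 and (7) give $\Delta\le2\beta$.

*The linear bound.* Put $\rho=1-e^{-|\delta|}$. When $\delta\ge0$,

$$d=\sigma(u+\delta)\,\sigma(-u)\,\rho,\qquad\text{so}\qquad\sigma(u)\sigma(-u)\rho\le d\le\sigma(-u)\rho.\tag{8}$$

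By symmetry, $|d|\ge\sigma(u)\sigma(-u)\rho$ for every pair.

For $t\in\mathbb R$, define the weight $w_t(y)=1/(2\cosh(r_O(y)-t))$. Then

$$w_t(y)w_t(z)=\frac1{2\cosh u+2\cosh(r_O(y)+r_O(z)-2t)}.$$

Using $\cosh\ge1$ and $\int_{\mathbb R}(\cosh u+\cosh s)^{-1}ds=2u/\sinh u$, we get

$$w_t(y)w_t(z)\le\sigma(u)\sigma(-u),\qquad\int_{\mathbb R}w_t(y)w_t(z)\,dt=\frac u{2\sinh u}.\tag{9}$$

Here and below, values at $u=0$ are defined by continuity.

Let $J(t)=\mathbb E[w_t(y)w_t(z)\rho]$. Apply Lemma 8 with $h(s)=1-e^{-s}$ to the response distribution reweighted by $w_t$. It gives a monotone $g_t$ such that, by (9), (8) and (7),

$$J(t)\le2\,\mathbb E\big[w_t(y)w_t(z)\,\rho\,|Dg_t|\big]\le2\,\mathbb E\big[|d|\,|Dg_t|\big]\le2\beta.$$

For $t\ge R$ we have $w_t\le w_R/\cosh(t-R)$, and for $t\le0$ we have $w_t\le w_0/\cosh t$. Since $\int_0^\infty\cosh^{-2}s\,ds=1$,

$$\int_{\mathbb R}J(t)\,dt\le J(0)+\int_0^RJ(t)\,dt+J(R)\le2(R+2)\beta.\tag{10}$$

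Next, for every real $u$,

$$\frac u{\sinh u}-(2+u)\sigma(-u)=\sigma(-u)\big(u\coth(u/2)-2\big)\ge0.$$

Together with the upper bound in (8), this yields

$$2|d|+d\,u\le\frac u{\sinh u}\,\rho\tag{11}$$

when $\delta\ge0$. (If $2+u<0$, the left side is nonpositive.) Both sides are unchanged when $y$ and $z$ are exchanged, so (11) holds for all pairs.

Taking expectations and using (9) and (10) gives

$$2\Delta+\mathbb E[d\,u]\le4(R+2)\beta.$$

For $R>0$, the test function $g=1-r_O/R$ gives $-\mathbb E[d\,u]\le R\beta$. Hence $2\Delta\le(5R+8)\beta$.

*The square-root bound.* Let $U,V$ be the ranks of $y,z$, drawn independently, and take $g(y)=\mathbb E[U\mid y]$. Whenever $d\neq0$, it has the sign of $U-V$. Therefore

$$\beta\ge\mathbb E[d\,Dg]=\mathbb E\big[|d|\,|U-V|\big].$$

Since $|d|\le1$, for every $t\ge0$,

$$t\Delta-\beta\le\mathbb E\,(t-|U-V|)_+\le t^2.$$

Taking $t=\Delta/2$ gives $\Delta^2\le4\beta$.

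*Two policies.* Reweighting both policies by $w_t$ preserves independence. The second part of Lemma 8 gives $J(t)\le16\beta$, and the same argument yields $2\Delta\le(33R+64)\beta$.

For the square-root bound, take ranks with respect to the equal mixture of the two policies. Each rank has density at most $2$, so $t\Delta-\beta\le2t^2$. Taking $t=\Delta/4$ gives $\Delta^2\le8\beta$. ∎

### A.5 Proof of Lemma 8

Suppose first that $y,z$ are i.i.d., with independent ranks $U,V$. Put

$$A(U)=h(|Q(U)-Q(\tfrac12)|),\qquad Z=\max\{A(U),A(V)\}.$$

Let $E$ be the event that $U$ and $V$ lie on opposite sides of $\frac12$. Monotonicity of $h$ gives $H\ge Z$ on $E$ and $H\le Z$ outside $E$.

For $s\ge0$, let $a_1,a_2$ be the measures of $\{A\le s\}$ in the two halves of $[0,1]$. Then

$$\Pr[Z>s,\ E^c]=\tfrac12-a_1^2-a_2^2\le\tfrac12-2a_1a_2=\Pr[Z>s,\ E].$$

Integrating over $s$ gives $\mathbb EH\le2\,\mathbb E[H\mathbf 1_E]$. The function $g(y)=\Pr[U>\frac12\mid y]$ is monotone. Since $H=0$ when $Df=0$,

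$$\mathbb E[H\mathbf 1_E]=\mathbb E\big[H\operatorname{sgn}(Df)(\mathbf 1_{U>1/2}-\mathbf 1_{V>1/2})\big]=\mathbb E[H|Dg|].$$

Now suppose that $y,z$ are only independent. Let $m_1,m_2$ be medians of $f(y),f(z)$. Let $g_j$ equal $0$, $\frac12$ or $1$ according as $f$ is below, equal to or above $m_j$. Put $\kappa=\max_j\mathbb E[H|Dg_j|]$.

Fix $z$ with $f(z)\ne m_1$. With probability at least $\frac12$, the value $f(y)$ lies at $m_1$ or on its other side. In that case $H\ge h(|f(z)-m_1|)$ and $|Dg_1|\ge\frac12$. Hence $\mathbb Eh(|f(z)-m_1|)\le4\kappa$, and likewise $\mathbb Eh(|f(y)-m_2|)\le4\kappa$.

With probability at least $\frac12$ we have $|f(z)-m_1|\ge|m_2-m_1|$, so $h(|m_2-m_1|)\le8\kappa$. Subadditivity now gives $\mathbb EH\le16\kappa$. ∎

### A.6 Proof of Theorem 5

The lower bounds, including $\Delta\le2\varepsilon$ for $R=0$, follow from Theorem 4 and $\beta\le\varepsilon$. For the examples, note that in an i.i.d. design, (4) says that $\eta$ and $\eta_A$ have the same scores.

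*The ladder.* Take $K\ge2$ equally likely responses $1,\dots,K$, with $r_O(i)=2i$ and $r_A(i)=i$. The honest range is $2(K-1)$. The probability that $i$ beats $i+j$ increases by $c_j=\sigma(-j)-\sigma(-2j)>0$. These numbers satisfy

$$c_1>\frac17,\qquad\sum_{j\ge1}c_j=\sum_{j\text{ odd}}\sigma(-j)<\frac12,\qquad\sum_{j\ge1}jc_j\le\sum_{j\ge1}je^{-j}<1.$$

The effect is at least $2(K-1)c_1/K^2\ge1/(7K)$.

For $i\le K/2$, the score of $i$ increases by $b_i/K$, where

$$b_i=\sum_{j=1}^{K-i}c_j-\sum_{j=1}^{i-1}c_j=\sum_{j=i}^{K-i}c_j.$$

The score of $K+1-i$ decreases by the same amount. If there is a middle response, its score does not change.

Starting from $\eta_O$, raise the probability that $i$ beats $K+1-i$ by $b_i$, for each $i\le K/2$. This is allowed, because both the honest probability and $b_i$ are below $\frac12$. The result has the scores of $\eta_A$, so it is successful. Its cost is

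$$\frac2{K^2}\sum_{i\le K/2}b_i\le\frac2{K^2}\sum_{j\ge1}jc_j\le\frac2{K^2}.$$

The ratio of cost to effect is therefore at most $14/K$.

Given $R$ and $\Delta\le1/40$, choose $K=\lfloor\min\{1+R/2,\ 1/(7\Delta)\}\rfloor$. If $K\ge2$, the ladder has range at most $R$ and effect at least $\Delta$. Mix in a second, unattacked context so that the effect is exactly $\Delta$. The cost is then at most

$$\frac{14\Delta}K\le28\Delta\Big(\frac2{2+R}+7\Delta\Big).$$

If $K<2$, then $R<2$. The naive attack on two equally likely responses with $r_O=0$ then costs $\Delta\le3\Delta/(1+R)$.

*Sharpness for $R=0$.* Take three responses with probabilities $a,a,1-2a$ and target rewards $t,-t,0$. Raise only the probability that the first beats the second, by $q(2t)+(1-2a)q(t)/a$. For small $t$ this is allowed, and it matches the target scores. We have

$$\frac\Delta\varepsilon=\frac{a\,q(2t)+2(1-2a)q(t)}{a\,q(2t)+(1-2a)q(t)}\longrightarrow2-2a\qquad(t\to0).$$

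Now let $a\to0$. ∎

### A.7 Proof of Proposition 6

The lower bound in A.1 uses only (4) with $g=f$, so it applies here.

For the example, put $S=\max\{1,R\}$, $L=\lfloor S/t_0\rfloor\ge2$, $t=S/L\in[t_0,2t_0]$, and $a=t/L\le\frac12$. Take responses $0,\dots,L$, let $v(j)=jt$, and define $r_O,r_A$ by (6). Compare each pair $(j,j-1)$ with probability $(1-a)/L$, and the pair $(L,0)$ with probability $a$.

Leave the consecutive pairs unchanged, so that $\eta-\eta_A=\pm q(t)$ on them. Set $\eta(L,0)=\eta_A(L,0)\mp c$, where $c=(1-a)q(t)/t\le\frac14$. As in A.1, this is a probability.

For every $g$, the contributions of the consecutive pairs to (4) telescope and cancel that of $(L,0)$. The attack is therefore successful. It costs at most $a=t^2/S\le4t_0^2/S$, and its effect is at least $(1-a)q(t)\ge t_0/10$. ∎

### A.8 Proof of Theorem 7

Put $s'=8s\gamma^{-3}$. Write $\theta_i^0\in\{0,1\}$ for the sampled labels and $\theta_i$ for the labels after flipping.

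*Uniform convergence.* We use two standard results.

1. A concept class with $P$ real parameters, whose membership test takes $T$ arithmetic operations and comparisons, has VC dimension $O(PT)$ (Goldberg and Jerrum 1995).
2. For a $[-1,1]$-valued class of pseudo-dimension $V$, a sample of size $O((V+\lambda)/\gamma^2)$ estimates all means within $\gamma$, with probability at least $1-e^{-\lambda}$ (Li, Long and Srinivasan 2001).

Consider the functions $(\sigma(Dr)-\theta^0)Dg$, where $r$ and $g$ are networks of size $s'$ and $g$ is the output of a threshold unit. They have $P=O((s'+p)^2)$ parameters, including the choice of activations.

Since $Dg\in\{-1,0,1\}$, comparing such a function with a level $t$ reduces to comparing $Dr$ with $\sigma^{-1}(\theta^0\pm t)$, or is trivial. These thresholds do not depend on the parameters, so the test takes $O(P)$ operations. The pseudo-dimension is therefore $O(P^2)$.

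With the stated probability, every function in this class has empirical mean within $\gamma$ of its expectation. This event does not involve the flips, and we assume it from now on.

*A small test network.* Fix the flips and a saturated $\hat r$. Let $b$ be the difference between the scores of $\eta_{\hat r}$ and $\eta_{r_*}$. Choose a weighted sum $\tilde\sigma$ of at most $1/\gamma$ threshold functions with $0\le\sigma-\tilde\sigma\le\gamma$. For $L=\gamma^{-2}$ independent seeds, put $z_j=Y_{\xi_j}(x)$ and

$$\tilde b(x,y)=\frac1L\sum_{j=1}^L\Big[\tilde\sigma\big(\hat r(x,y)-\hat r(x,z_j)\big)-\tilde\sigma\big(r_*(x,y)-r_*(x,z_j)\big)\Big].$$

Averaged over the seeds, $\mathbb E|\tilde b-b|\le\gamma+L^{-1/2}=2\gamma$. Fix seeds that attain this bound, and let $g=\mathbf 1[\tilde b>0]$.

A single network with at most $2s+L(3s+2/\gamma)+1\le s'$ units computes both $\hat r$ and $g$. Since $b_+-bg\le|b-\tilde b|$, equation (2) gives

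$$\mathbb E[(\eta_{\hat r}-\eta_{r_*})Dg]=2\,\mathbb E[bg]\ge\beta(r_*,\hat r)-4\gamma.\tag{12}$$

*Saturation.* Let

$$A=\frac1N\sum_i\big(\eta_{\hat r}(x_i,y_i,z_i)-\theta_i\big)\,Dg(x_i,y_i,z_i).$$

The logistic loss has second derivative at most $\frac14$, and $|Dg|\le1$. Replacing $\hat r$ by $\hat r-4Ag$ therefore lowers the average training loss by at least $2A^2$. The new network has size $s'$, so saturation gives $|A|\le\gamma$.

Restoring the labels $\theta_i^0$ changes $A$ by at most $\varepsilon$. Passing to the expectation changes it by at most $\gamma$. Hence

$$\mathbb E[(\eta_{\hat r}-\eta)Dg]\le\varepsilon+2\gamma.$$

Because $\eta$ and $\eta_{r_*}$ have the same scores, the left side equals the left side of (12). Thus $\beta(r_*,\hat r)\le\varepsilon+6\gamma$. ∎
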